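\documentclass[english]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\setlist[enumerate]{label=(\roman*),itemsep=0em}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand\R{\mathbb R}
\newcommand\KK{\mathcal K}
\newcommand\CC{\mathcal C}
\newcommand\DD{\mathcal D}
\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\abs[1]{\lvert#1\rvert}
\newcommand\dual[2]{\langle#1,#2\rangle}
\newcommand\dx{\,\mathrm dx}
\newcommand\eps{\varepsilon}
\newcommand\pBss{\partial_B^{ss}}
\newcommand\pBsw{\partial_B^{sw}}
\newcommand\clspan{\operatorname{\overline{span}}}
\DeclareMathOperator{\dist}{dist}
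\DeclareMathOperator{\Div}{div}

\begin{document}
\title{Directional and generalized derivatives for the solution operator of the planar elastoplastic torsion problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the solution operator of the variational inequality with the gradient constraint $\abs{\nabla y}\le1$ on a smooth, bounded, planar domain. At every bounded load, this operator is directionally differentiable from $H^{-1}$ to $H_0^1$. No assumption on the plastic set is needed. In contrast, there is a load belonging to $L^p$ for all $p<2$ at which the difference quotients do not even converge weakly. Within the class of bounded loads, we characterize the points of Gâteaux differentiability and the Bouligand differential for the strong operator topology, and we prove Newton differentiability from $L^\infty$ to $H_0^1$. As an application, every local minimizer of the tracking problem with unconstrained distributed $L^2$ controls is strongly stationary.
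\end{abstract}

\noindent\textbf{MSC:} 49K40, 47J20, 49J52, 35J87, 74C05

\section{Introduction}
Let $\Omega\subset\R^2$ be a bounded domain with $C^\infty$ boundary. For a load $u\in H^{-1}(\Omega)$, the elastoplastic torsion problem asks for
\begin{equation}\label{eq:vi}
y\in K\quad\text{with}\quad\dual{-\Delta y-u}{v-y}\ge0\quad\forall v\in K,
\end{equation}
where
\[
K:=\{v\in H_0^1(\Omega):\abs{\nabla v}\le1\text{ a.e.\ in }\Omega\}.
\]
Its solution $y=S(u)$ is the metric projection of $(-\Delta)^{-1}u$ onto $K$. Hence $S\colon H^{-1}(\Omega)\to H_0^1(\Omega)$ is nonexpansive.

For the obstacle problem, Rauls and Wachsmuth \cite{RW} described the limits of Gâteaux derivatives of the solution operator and related them to optimality conditions. We seek such a theory for \eqref{eq:vi}. Their analysis starts from Mignot's theorem \cite{Mignot} that the solution operator of the obstacle problem is directionally differentiable everywhere, and it makes constant use of the decomposition $z=z^+-z^-$ in $H_0^1(\Omega)$. Neither is available here. The linearized constraint is a sign condition on $\nabla y\cdot\nabla z$, and splitting this derivative into its positive and negative parts destroys the regularity of $z$ across the gradient lines of $y$.

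We first address directional differentiability. For $u\in L^\infty(\Omega)$ there is a unique bounded multiplier $\lambda\ge0$ which vanishes outside the plastic set $\{\abs{\nabla y}=1\}$ and satisfies $-\Div((1+\lambda)\nabla y)=u$. Theorem~\ref{thm:dir} shows that $S$ is directionally differentiable at every such $u$, in every direction $h\in H^{-1}(\Omega)$. The derivative $S'(u;h)$ minimizes
\[
\frac12\int_\Omega(1+\lambda)\abs{\nabla z}^2\dx-\dual hz
\]
over the critical cone. We assume neither strict complementarity nor any regularity of the free boundary. Some restriction on the load is necessary: Theorem~\ref{thm:counter} provides $u\in\bigcap_{p<2}L^p(\Omega)$ with a smooth state at which $S$ has no directional derivative in a smooth direction. Thus Mignot's theorem does not carry over to \eqref{eq:vi} on all of $H^{-1}(\Omega)$.

Next, we consider limits of Gâteaux derivatives along loads which converge in $L^2(\Omega)$ and stay bounded in $L^\infty(\Omega)$. The limits in the strong operator topology are exactly the solution operators of $-\Div((1+\lambda)\nabla\,\cdot\,)$ on the closed linear hulls of the exposed faces of the critical cone (Theorem~\ref{thm:ss}). The limits in the weak operator topology lie between two of these operators, and this whole operator interval is a Newton derivative of $S\colon L^\infty(\Omega)\to H_0^1(\Omega)$ (Theorem~\ref{thm:newton}). Finally, locally optimal controls of the tracking problem without control constraints turn out to be bounded. This yields strong stationarity for that problem (Theorem~\ref{thm:stat}).

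The main tool is Proposition~\ref{prop:split}, a substitute for the decomposition $z=z^+-z^-$. It is obtained by solving a one-dimensional double obstacle problem on each gradient line of $y$. The solution depends Lipschitz continuously on the data in $L^2$, and this preserves the regularity across the lines.

Let us relate these results to the literature. For constant loads, \eqref{eq:vi} is equivalent to an obstacle problem \cite{BSi}, but the equivalence is lost for general loads. The classical differentiability theory \cite{Mignot,Haraux} concerns polyhedric sets, for which the curvature term $\int\lambda\abs{\nabla z}^2$ is absent. Curvature terms can be described by second-order epi-derivatives, see \cite{CW20}. The work closest to Theorem~\ref{thm:dir} is that of Hintermüller and Surowiec \cite{HS}, who apply second-order variational analysis to control problems with gradient bounds. The delicate point in such an approach is to pass from a pointwise constraint on vector fields to a constraint on gradients, because $\nabla\colon H_0^1(\Omega)\to L^2(\Omega;\R^2)$ is not surjective. We know of no earlier proof covering all bounded loads, and of no earlier counterexample for the set $K$. Other convex sets with a projection that is not directionally differentiable were constructed in \cite{Kruskal,Shapiro}. Since \cite{RW}, generalized derivatives have been found for bilateral obstacles \cite{RU}, and Newton differentiability has been proved for unilateral and bilateral obstacles \cite{CW23,CWen}. These results concern constraints on the values of the state.

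The paper is organized as follows. Section~\ref{sec:prelim} provides coordinates adapted to the state and the basic properties of the multiplier. Section~\ref{sec:split} contains the decomposition. Directional and generalized derivatives are treated in Sections~\ref{sec:dir} and~\ref{sec:gen}. The counterexample follows in Section~\ref{sec:counter}, and the control problem in Section~\ref{sec:control}.

\section{Notation and preliminary results}\label{sec:prelim}
We write $\norm z:=\norm{\nabla z}_{L^2(\Omega)}$ for $z\in H_0^1(\Omega)$, $t^\pm:=\max(\pm t,0)$ and $d:=\dist(\cdot,\partial\Omega)$. Every $v\in K$, extended by zero, is $1$-Lipschitz on $\R^2$, so $\abs v\le d$. If $\pi\colon\R\to\R$ is piecewise affine with $\pi(0)=0$ and $0\le\pi'\le1$, the chain rule gives
\begin{equation}\label{eq:trunc}
y+\pi(v-y)\in K\qquad\forall y,v\in K.
\end{equation}
The tangent cone $T_K(y)$ is the closure of $\bigcup_{t>0}(K-y)/t$ in $H_0^1(\Omega)$. For $y=S(u)$, the functional $\xi:=u+\Delta y$ is nonpositive on $T_K(y)$. The \emph{critical cone} is
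\[
\KK(u):=T_K(y)\cap\xi^\perp.
\]
The polar cone of a closed convex cone $\CC\subset H_0^1(\Omega)$ is denoted by $\CC^\circ\subset H^{-1}(\Omega)$. The \emph{exposed faces} of $\CC$ are the sets $\CC\cap\eta^\perp$ with $\eta\in\CC^\circ$. The subspace $\CC\cap-\CC$ is one of them: take $\eta=\sum_j2^{-j}\eta_j$ with $\{\eta_j\}$ dense in the unit ball of $\CC^\circ$.

\subsection{Regularity of the state}
For convex domains, the next estimate is due to Brezis and Stampacchia \cite{BSt}. We use a variant of their resolvent argument.

\begin{lemma}\label{lem:reg}
There is $c=c(\Omega)$ such that $\norm{\Delta S(u)}_{L^\infty}\le\norm u_{L^\infty}+2c$ for all $u\in L^\infty(\Omega)$.
\end{lemma}
\begin{proof}
The uniform exterior ball condition gives $c>0$ with $\Delta d\le c$ in the sense of distributions in $\Omega$. Let $y=S(u)$ and $\eps>0$. Convex minimization provides $v\in H_0^1(\Omega)$ with
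\[
-\Delta v+(v-y)/\eps+c\sigma=0,\qquad\sigma\in\partial\abs{\cdot}(v)\text{ a.e.}
\]
Testing with $(\pm v-d)^+$ yields $\abs v\le d$. For $e\in\R^2$, it follows that $v(\cdot+e)-v\le\abs e$ on the boundary of $\Omega\cap(\Omega-e)$. On this set we test the difference of the equations for $v(\cdot+e)$ and $v$ with $(v(\cdot+e)-v-\abs e)^+$. Since $y$ is $1$-Lipschitz and $\partial\abs\cdot$ is monotone, the test function vanishes. Hence $v\in K$.

Put $M_0:=\norm u_{L^\infty}+c$ and $\pi(t):=\operatorname{sign}(t)(\abs t-\eps M_0)^+$. By \eqref{eq:vi}, \eqref{eq:trunc} and $\pi'\ge0$,
\[
0\le\int_\Omega(-\Delta v-u)\,\pi(v-y)\dx\le-\frac1\eps\int_\Omega\pi(v-y)^2\dx.
\]
Thus $\abs{v-y}\le\eps M_0$ and $\abs{\Delta v}\le M_0+c$. Now let $\eps\to0$.
\end{proof}

We equip $Y_M:=\{v\in H_0^1(\Omega):\abs{\Delta v}\le M\}$ with the topology of $C^1(\bar\Omega)$. The gradients of its elements share a modulus of continuity $Ct(1+\abs{\log t})$ on $\bar\Omega$, see \cite[Section~2.3]{MP}. In particular, $Y_M$ is compact. For $u\in L^\infty(\Omega)$ and $y=S(u)$, we set
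\[
A:=\{x\in\bar\Omega:\abs{\nabla y(x)}=1\},\qquad Dz:=\nabla y\cdot\nabla z.
\]
The active (plastic) set $A$ is compact. A property holds \emph{near $A$} if it holds a.e.\ in some neighborhood of $A$ relative to $\bar\Omega$.

\begin{definition}
We say that $u_n\to u$ \emph{boundedly} if $u_n\to u$ in $L^2(\Omega)$ and $\sup_n\norm{u_n}_{L^\infty}<\infty$.
\end{definition}
Objects associated with $u_n$ carry the index $n$. Under bounded convergence, $y_n\to y$ in $C^1(\bar\Omega)$ and $\xi_n\to\xi$ in $H^{-1}(\Omega)$. Every neighborhood of $A$ then contains $A_n$ for large $n$.

\subsection{Coordinates along the gradient lines}\label{sec:charts}
Although $\nabla y$ need not be Lipschitz, its integral curves admit bi-Lipschitz coordinates. This is a planar phenomenon. It is related to the use of stream functions for two-dimensional transport equations, see \cite{BD}.

\begin{lemma}\label{lem:chart}
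Let $y\in Y_M\cap K$ and $x_0\in\bar\Omega$ with $\abs{\nabla y(x_0)}=1$. After possibly replacing $y$ by $-y$, there are a rectangle $Q=I\times J$ with $I=(\alpha,\beta)$ and $0\in J$, an open neighborhood $\mathcal N$ of $y$ in $Y_M$, and maps $\Phi_v\colon\bar Q\to\bar\Omega$ for $v\in\mathcal N$, with the following properties.
\begin{enumerate}
\item The maps $\Phi_v$ are uniformly bi-Lipschitz and depend continuously on $v$ in the uniform norm. Moreover, $x_0\in\Phi_y(\bar I\times\{0\})$.
\item We have $v(\Phi_v(s,r))=s$ and $\abs{\nabla v}\ge1/2$ on $\Phi_v(\bar Q)$. With the derivatives of $v$ evaluated at $\Phi_v$, it holds a.e.\ that
\[
\partial_s\Phi_v=\frac{\nabla v}{\abs{\nabla v}^2},\qquad
\partial_r\Phi_v=q_v\frac{\nabla^\perp v}{\abs{\nabla v}^2},\qquad
q_v(s,r):=\exp\int_\alpha^s\frac{\Delta v}{\abs{\nabla v}^2}\,\mathrm ds'.
\]
\item We have $\abs{\nabla v(\Phi_v(s,r))}\le7/8$ for all $s$ in a fixed neighborhood of $\beta$. Either the same holds at $\alpha$ and $\Phi_v(\bar Q)\subset\Omega$ (interior chart), or $\alpha=0$ and $\Phi_v^{-1}(\partial\Omega)=\{0\}\times\bar J$ (boundary chart).
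\end{enumerate}
\end{lemma}
\begin{proof}
By Osgood's criterion, the integral curves of $\nabla v/\abs{\nabla v}^2$ and $\nabla^\perp v/\abs{\nabla v}^2$ in $\{\nabla v\ne0\}$ are unique. They depend continuously on $v\in Y_M$ and on the initial point.

Follow the curve of $\nabla y/\abs{\nabla y}^2$ through $x_0$ in both directions until $\abs{\nabla y}=3/4$ or until it leaves $\bar\Omega$. We parametrize it by the value of $y$. Since $y$ is bounded, this gives a compact interval $[\alpha,\beta]$. On $\partial\Omega$, we have $y=0$ and $\nabla y$ is normal. Hence $\alpha<\beta$, and at most one end of the curve lies on $\partial\Omega$. By the choice of sign, it is not the end $\beta$.

Choose a point of $\{v=\alpha\}$ which depends continuously on $v$ and is the initial point of this curve for $v=y$. In the boundary case, we keep it fixed. Let $\Phi_v(\alpha,\cdot)$ be the curve of $\nabla^\perp v/\abs{\nabla v}^2$ through this point, and let $\Phi_v(\cdot,r)$ be the curve of $\nabla v/\abs{\nabla v}^2$ through $\Phi_v(\alpha,r)$. For small $J$ and $\mathcal N$, these maps satisfy (iii). They are defined and injective, with $1/2\le\abs{\nabla v}\le2$ on their images, on a rectangle $Q'$ which extends $Q$ across every side that is not mapped to $\partial\Omega$.

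Let $v$ be smooth. Then $\partial_r\Phi_v$ is tangent to the level curves, so it equals $q\nabla^\perp v/\abs{\nabla v}^2$ for a function $q$ with $q(\alpha,\cdot)=1$. The flux of $\nabla v$ through a level curve is $q\,\mathrm dr$, and the Jacobian is $q/\abs{\nabla v}^2$. The divergence theorem gives $\partial_sq=q\Delta v/\abs{\nabla v}^2$, which proves (ii). Consequently, $\nabla\Phi_v$ and its inverse are uniformly bounded. Every sufficiently short path in $\bar\Omega$ starting in $\Phi_v(\bar Q)$ therefore lifts to a path of comparable length in $\bar Q'$. Together with injectivity, this gives the uniform bi-Lipschitz bound.

For general $v\in\mathcal N$, take smooth $v_k\in Y_M$ with $\Delta v_k\to\Delta v$ in $L^2(\Omega)$. Then $v_k\to v$ in $Y_M$ and $\Phi_{v_k}\to\Phi_v$ uniformly, so (i) holds. Further,
\begin{equation}\label{eq:comp}
g_k\to g\text{ in }L^2(\Omega)\quad\Longrightarrow\quad g_k\circ\Phi_{v_k}\to g\circ\Phi_v\text{ in }L^2(Q),
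\end{equation}
because the composition operators are uniformly bounded and converge on smooth, compactly supported functions. Thus (ii) passes to the limit.
\end{proof}

Property \eqref{eq:comp} holds whenever $v_k\to v$ in $\mathcal N$. For the same reason, it holds for composition with $\Phi_{v_k}^{-1}$ followed by extension by zero. Since $S(-u)=-S(u)$, a chart which needs the change of sign is treated by applying the same argument to $-u$. We do not mention such charts again.

Fix $u\in L^\infty(\Omega)$. In a chart of $y=S(u)$, we write $\Phi:=\Phi_y$, $q:=q_y$ and $\hat g:=g\circ\Phi$. Then $\widehat{Dz}=\abs{\widehat{\nabla y}}^2\partial_s\hat z$. For bounded functions $\mu,g$ vanishing a.e.\ outside $A$, a change of variables gives
\begin{equation}\label{eq:div}
\Div(\mu\nabla y)=g\text{ in }\Phi(Q)\quad\Longleftrightarrow\quad\partial_s(q\hat\mu)=q\hat g\text{ in }Q.
\end{equation}

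We also need a partition of unity. For each chart, choose a smooth $\omega\colon\bar I\to[0,1]$ which vanishes close to the ends that are not mapped to $\partial\Omega$, and which equals $1$ outside the neighborhoods in (iii). Choose $0\le\psi\in C_c^\infty(J)$ with $\psi(0)=1$. Let $\chi_v$ be the function $\omega(s)\psi(r)$, transported by $\Phi_v$ and extended by zero. It is Lipschitz on $\bar\Omega$, and $\nabla v\cdot\nabla\chi_v=0$ a.e.\ on $\{\abs{\nabla v}>7/8\}$. Since $\chi_y(x_0)=1$, there are finitely many charts, indexed by $i\ge1$, with $\sum_i\chi_{i,y}>3/4$ on $A$. Set
\[
\rho_{i,v}:=\frac{\chi_{i,v}}{\max(1/2,\sum_j\chi_{j,v})},\qquad\rho_{0,v}:=1-\sum_{i\ge1}\rho_{i,v}.
\]
These functions are nonnegative and uniformly Lipschitz. The set
\[
U:=\{\abs{\nabla y}>15/16\}\cap\Bigl\{\sum\nolimits_i\chi_{i,y}>3/4\Bigr\}
\]
is a relatively open neighborhood of $A$. For all $v\in Y_M$ close to $y$,
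\begin{equation}\label{eq:pu}
\rho_{0,v}=0\quad\text{and}\quad\nabla v\cdot\nabla\rho_{i,v}=0\qquad\text{a.e.\ on }U.
\end{equation}

\subsection{The multiplier}
The multiplier is the transport density of Monge--Kantorovich theory. Its existence and boundedness are known in several settings, see \cite{Brezis,EG,DEP}. The charts give a short proof and an explicit formula.

\begin{lemma}\label{lem:mult}
For $u\in L^\infty(\Omega)$, there is a unique $\lambda\in L^\infty(\Omega)$ with $\lambda\ge0$, $\lambda=0$ a.e.\ outside $A$, and
\begin{equation}\label{eq:mult}
\dual\xi z=\int_\Omega\lambda\,Dz\dx\qquad\forall z\in H_0^1(\Omega).
\end{equation}
Its norm is bounded in terms of $\Omega$ and $\norm u_{L^\infty}$. If $u_n\to u$ boundedly, then $\lambda_n\to\lambda$ weakly-$*$ in $L^\infty(\Omega)$.
\end{lemma}
\begin{proof}
Let $w\in H_0^1(\Omega)$ be Lipschitz with $Dw\le0$ near $A$. Then $(y+tw)/(1+Ct^2)\in K$ for some $C$ and all small $t>0$, so $\dual\xi w\le0$. In particular, $\xi=0$ a.e.\ outside $A$. In a chart, define
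\begin{equation}\label{eq:m}
m(s,r):=\int_s^\beta q\hat\xi\,\mathrm ds'.
\end{equation}
For $\varphi\in C_c^\infty(Q)$, let $w$ be given by $\hat w=\omega\int_\alpha^s\varphi\,\mathrm ds'$ and extended by zero. Then $\dual\xi w=\int_Qm\varphi$. If $\varphi\le0$, then $Dw\le0$ near $A$. If $\varphi$ is supported outside $\Phi^{-1}(A)$, then $Dw=0$ near $A$. Hence $m\ge0$, and $m=0$ a.e.\ outside $\Phi^{-1}(A)$.

Define $\lambda^i$ on the $i$-th chart by $q\hat\lambda^i=m$. Integration by parts in $s$ and \eqref{eq:pu} give $\dual\xi{\rho_{i,y}z}=\int_\Omega\rho_{i,y}\lambda^iDz\dx$. Thus $\lambda:=\sum_{i\ge1}\rho_{i,y}\lambda^i$ satisfies \eqref{eq:mult}.

Conversely, every multiplier vanishes close to the end $\beta$ of a chart. By \eqref{eq:div}, it satisfies $q\hat\lambda=m$. This proves uniqueness and the bound $\hat\lambda\le\abs Ie^{4M\abs I}\norm\xi_{L^\infty}$, where $\abs I\le\operatorname{diam}\Omega$. Finally, every weak-$*$ accumulation point of $\{\lambda_n\}$ is a multiplier for $u$.
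\end{proof}

We define the strictly active set, up to a null set, and a bilinear form by
\[
A_s:=\{\lambda>0\},\qquad a(z,w):=\int_\Omega(1+\lambda)\nabla z\cdot\nabla w\dx.
\]
The generalized derivatives require a stronger stability property.

\begin{proposition}\label{prop:stab}
If $u_n\to u$ boundedly, then $\Delta y_n\to\Delta y$ and $\lambda_n\to\lambda$ in $L^2(\Omega)$.
\end{proposition}
\begin{proof}
Write $\kappa:=\Delta y$. We first show that
\begin{equation}\label{eq:riccati}
\Div(\lambda\kappa\nabla y)=-u\kappa-(1+\lambda)\kappa^2\quad\text{in }\Omega.
\end{equation}
Outside $A$ both sides vanish, so we work in a chart. Fix rational $s_1<s_2$ in $I$, and let $E$ be the set of all $r$ with $\Phi([s_1,s_2]\times\{r\})\subset A$. For $r\in E$, this curve has unit speed, and the $1$-Lipschitz function $y$ grows along it at unit rate. It is therefore a straight segment. So, on $[s_1,s_2]\times E$, the map $\Phi$ agrees with the affine interpolation of $\Phi(s_1,\cdot)$ and $\Phi(s_2,\cdot)$, and $\nabla y$ does not depend on $s$. Derivatives of Lipschitz maps agree a.e.\ where the maps agree. Differentiating in $r$ shows that $q(\cdot,r)$ is affine on $[s_1,s_2]$ for a.e.\ $r\in E$.

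Consequently, for a.e.\ $r$, the function $\hat\kappa=\partial_sq/q$ satisfies $\partial_s\hat\kappa=-\hat\kappa^2$ on the open set $\{m(\cdot,r)>0\}$. Since $\hat\kappa$ is bounded and $m=q\hat\lambda$ is Lipschitz in $s$, the product $m\hat\kappa$ is Lipschitz in $s$. Its derivative is $-q\hat\xi\hat\kappa-m\hat\kappa^2$ a.e.; on $\{m=0\}$ both expressions vanish a.e. By \eqref{eq:div}, this is \eqref{eq:riccati}.

Along a subsequence, let $\mu$ and $\nu\ge0$ be the weak-$*$ limits of $\lambda_n(\kappa_n-\kappa)$ and $(1+\lambda_n)(\kappa_n-\kappa)^2$. Both vanish a.e.\ outside $A$. We pass to the limit in \eqref{eq:riccati} for $u_n$ and subtract \eqref{eq:riccati} for $u$. Since $\kappa_n\to\kappa$ and $\lambda_n\to\lambda$ weakly-$*$, the result is $\Div(\mu\nabla y)=-\nu-2\kappa\mu$. In a chart, it reads
\begin{equation}\label{eq:defect}
\partial_s(q^3\hat\mu)=-q^3\hat\nu.
\end{equation}
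In an interior chart, $\hat\mu$ vanishes close to both ends, and hence $\hat\nu=0$.

Consider a boundary chart and a point $\Phi_{y_n}(s,r)$ with $s$ so small that $d$ is smooth there. If $m_n(\cdot,r)$ has a zero in $[0,s]$, then $\lambda_n\le Cs$ at this point. Otherwise the point is joined to $\partial\Omega$ by an active curve of length $s$, and so $y_n=d$ there. Since $\kappa_n=\Delta d$ a.e.\ on $\{y_n=d\}$, both cases give
\[
\abs{\lambda_n(\kappa_n-\Delta d)}\le Cy_n\quad\text{a.e.\ in this part of the chart.}
\]
The same bound holds without the index $n$. Passing to the limit, we obtain $\abs{\hat\mu}\le Cs$ for small $s$. Again \eqref{eq:defect} gives $\hat\nu=0$.

Thus $\kappa_n\to\kappa$ in $L^2(\Omega)$. By \eqref{eq:comp} and \eqref{eq:m}, $q_{y_n}\to q$ and $m_n\to m$ in $L^2(Q)$ for each chart. The finitely many charts cover $A_n$ for large $n$, so $\lambda_n\to\lambda$ in $L^2(\Omega)$.
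\end{proof}

\section{A substitute for positive and negative parts}\label{sec:split}
We begin on a rectangle $Q=I\times J$ with $I=(\alpha,\beta)$. Recall that $H^1(Q)\subset H^1(J;L^2(I))\subset C(\bar J;L^2(I))$. For $v=z$, the following construction is the taut string form of one-dimensional total variation regularization, see \cite{Grasmair}. We need a version with two data, one controlling the increase of the result and the other its decrease.

\begin{lemma}\label{lem:flat}
Let $z,v\in H^1(Q)$, $e:=v-z$ and $\eps>0$ satisfy
\[
\delta:=\eps^{-1}\abs I^{1/2}\max_{r\in\bar J}\norm{e(\cdot,r)}_{L^2(I)}\le1/2.
\]
Then there is $w\in H^1(Q)$ such that
\begin{gather}
-(\partial_sz)^-\le\partial_sw\le(\partial_sv)^+\quad\text{a.e.\ in }Q,\label{eq:f1}\\
(1-\delta)\norm{\nabla w}_{L^2(Q)}\le\norm{\nabla z}_{L^2(Q)}+\norm{\nabla e}_{L^2(Q)},\label{eq:f2}\\
\norm{w-z}_{L^2(Q)}\le\norm e_{L^2(Q)}+C(Q)\bigl(\eps\norm z_{H^1(Q)}\bigr)^{1/2}.\label{eq:f3}
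\end{gather}
If $v=z$, there is also $w^\uparrow\in H^1(Q)$ with $\partial_sw^\uparrow=(\partial_sw)^+$, whose norm is bounded in terms of $Q$, $\eps$ and $\norm z_{H^1(Q)}$. If $z$ and $v$ vanish on $\{\alpha\}\times J$, then so do $w$ and $w^\uparrow$.
\end{lemma}
\begin{proof}
Fix $r$ and suppress it. Let $\abs\cdot_2$ be the norm of $L^2(I)$, and put
\[
\Theta:=\{\theta\in H^1(I):0\le\theta\le1,\ \theta(\beta)=0\}.
\]
We seek $\theta\in\Theta$ such that
\begin{equation}\label{eq:string}
w:=\eps\theta'+z+\theta e\qquad\text{satisfies}\qquad\int_Iw\,(\phi-\theta)'\,\mathrm ds\ge0\quad\forall\phi\in\Theta.
\end{equation}
For $\phi\in H^1(I)$ with $\phi(\beta)=0$, we have $\abs{e\phi}_2\le\delta\eps\abs{\phi'}_2$. Thus the bilinear form in \eqref{eq:string} is coercive. The Lions--Stampacchia theorem gives a unique solution.

\emph{Regularity along the lines.} For a.e.\ $r$, the data belong to $H^1(I)$. By \eqref{eq:string}, $w'\ge0$ on $\{\theta>0\}$ and $w'\le0$ on $\{\theta<1\}$ in the sense of distributions. On each of these open sets, $\theta$ solves a one-sided obstacle problem for $-\eps\theta''$ with a constant obstacle and right-hand side $(z+\theta e)'\in L^2(I)$. The Lewy--Stampacchia inequality \cite{Rodrigues} gives $\abs{w'}\le\abs{(z+\theta e)'}$. Hence $w\in H^1(I)$ and $\theta\in H^2(I)$. Now $w=v$ a.e.\ on $\{\theta=1\}$, $w=z$ a.e.\ on $\{\theta=0\}$, and $w'=0$ elsewhere. This proves \eqref{eq:f1}, as well as
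\begin{equation}\label{eq:ds}
\abs{w'}\le\abs{z'}+\abs{e'},\qquad(w')^+=\theta w'.
\end{equation}
Suppose that $z(\alpha)=v(\alpha)=0$. If $\theta(\alpha)>0$, variations concentrating at $\alpha$ give $w(\alpha)\ge0$. If $\theta(\alpha)=0$, then $w(\alpha)=\eps\theta'(\alpha)\ge0$. The cases $\theta(\alpha)<1$ and $\theta(\alpha)=1$ give $w(\alpha)\le0$ in the same way.

\emph{Regularity across the lines.} Let the indices $1,2$ refer to two values of $r$. Put $p:=\eps(\theta_1-\theta_2)'$ and $B:=\abs{z_1-z_2}_2+\abs{e_1-e_2}_2$. Adding the two variational inequalities gives $\int_I(w_1-w_2)p\,\mathrm ds\le0$. Since
\[
w_1-w_2-p=z_1-z_2+\theta_2(e_1-e_2)+e_1(\theta_1-\theta_2),
\]
we obtain
\[
\abs{w_1-w_2}_2^2+\abs p_2^2\le\abs{w_1-w_2-p}_2^2\le(B+\delta\abs p_2)^2.
\]
Hence both $\abs p_2$ and $\abs{w_1-w_2}_2$ are at most $B/(1-\delta)$. Taking difference quotients in $r$, we find $w\in H^1(J;L^2(I))$ and $\theta\in H^1(J;H^1(I))$, with
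\[
\max\bigl(\norm{\partial_rw}_{L^2(Q)},\,\eps\norm{\partial_r\partial_s\theta}_{L^2(Q)}\bigr)\le\frac{\norm{\partial_rz}_{L^2(Q)}+\norm{\partial_re}_{L^2(Q)}}{1-\delta}.
\]
Together with \eqref{eq:ds}, this gives $w\in H^1(Q)$ and \eqref{eq:f2}.

\emph{Distance to the data.} The choice $\phi=0$ in \eqref{eq:string} yields
\[
(1-\delta)\eps\abs{\theta'}_2^2\le-\int_Iz\theta'\,\mathrm ds=z(\alpha)\theta(\alpha)+\int_Iz'\theta\,\mathrm ds\le C\norm z_{H^1(I)}.
\]
Since $w-z=\eps\theta'+\theta e$, integration in $r$ proves \eqref{eq:f3}.

\emph{The increasing part.} Let $v=z$ and define
\[
w^\uparrow:=\theta w-\int_\alpha^sw\,\partial_s\theta\,\mathrm ds'.
\]
Then $\partial_sw^\uparrow=(\partial_sw)^+$ by \eqref{eq:ds}, and $w^\uparrow=\theta w$ at $s=\alpha$. For fixed $r$, the right-hand side is a bounded bilinear map of $(w,\theta)\in L^2(I)\times H^1(I)$ into $L^2(I)$. As $J$ is an interval, the product rule gives the required bound in $H^1(J;L^2(I))$.
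\end{proof}

We now transfer this construction to $\Omega$. The neighborhood $U$ of $A$ is the one in \eqref{eq:pu}.

\begin{proposition}\label{prop:split}
Let $u_n\to u$ boundedly. After discarding finitely many indices, the following holds.
\begin{enumerate}
\item If $z_n\to z$ and $v_n\to z$ in $H_0^1(\Omega)$, then there are $w_n\to z$ in $H_0^1(\Omega)$ with
\[
-(D_nz_n)^-\le D_nw_n\le(D_nv_n)^+\quad\text{a.e.\ on }U.
\]
\item Let $\{z_n\}$ be bounded in $H_0^1(\Omega)$. For every $\eps\in(0,1)$, there are bounded sequences $\{z_n^\uparrow\},\{z_n^\downarrow\}\subset H_0^1(\Omega)$ such that
\begin{gather*}
0\le D_nz_n^\uparrow\le\abs{D_nz_n},\qquad0\le D_nz_n^\downarrow\le\abs{D_nz_n}\qquad\text{a.e.\ on }U,\\
\norm{z_n^\uparrow-z_n^\downarrow}\le C,\qquad\norm{z_n^\uparrow-z_n^\downarrow-z_n}_{L^2(\Omega)}\le C\sqrt\eps.
\end{gather*}
The constant $C$ does not depend on $n$ or $\eps$.
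\end{enumerate}
\end{proposition}
\begin{proof}
Let $\Phi_{i,n}$ and $\rho_{i,n}$ be the charts and cut-off functions of Section~\ref{sec:charts} for $v=y_n$. By Proposition~\ref{prop:stab} and Lemma~\ref{lem:chart}(ii), the matrices $\nabla\Phi_{i,n}$ converge in measure. They are uniformly bounded, and so are their inverses. The chain rule and \eqref{eq:comp} show that composition with $\Phi_{i,n}$ preserves strong $H^1$ convergence. The same holds for composition with $\Phi_{i,n}^{-1}$ followed by multiplication with $\rho_{i,n}$.

(i) In the $i$-th chart, apply Lemma~\ref{lem:flat} to $z_n\circ\Phi_{i,n}$ and $v_n\circ\Phi_{i,n}$, with $\eps_n:=\norm{v_n-z_n}^{1/2}+1/n$. Then $\eps_n\to0$ and $\delta_n\to0$. By \eqref{eq:f3}, the resulting functions $w_{i,n}$ converge to $z\circ\Phi_i$ in $L^2$. By \eqref{eq:f2}, the upper limit of $\norm{\nabla w_{i,n}}_{L^2}$ is at most $\norm{\nabla(z\circ\Phi_i)}_{L^2}$. So the convergence is strong in $H^1$. Put
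\[
w_n:=\rho_{0,n}z_n+\sum_{i\ge1}\rho_{i,n}\,w_{i,n}\circ\Phi_{i,n}^{-1}.
\]
By the last assertion of Lemma~\ref{lem:flat}, $w_n\in H_0^1(\Omega)$, and we have $w_n\to z$. By \eqref{eq:pu}, $D_nw_n$ is on $U$ a convex combination of the functions $D_n(w_{i,n}\circ\Phi_{i,n}^{-1})$. The claimed inequalities follow from \eqref{eq:f1}.

(ii) Apply Lemma~\ref{lem:flat} with both data equal to $z_n\circ\Phi_{i,n}$ and with the given $\eps$. Set
\[
z_n^\uparrow:=\rho_{0,n}z_n+\sum_{i\ge1}\rho_{i,n}\,w_{i,n}^\uparrow\circ\Phi_{i,n}^{-1},\qquad
z_n^\downarrow:=\sum_{i\ge1}\rho_{i,n}\,(w_{i,n}^\uparrow-w_{i,n})\circ\Phi_{i,n}^{-1}.
\]
The pointwise inequalities follow as before. The difference $z_n^\uparrow-z_n^\downarrow$ does not involve $w_{i,n}^\uparrow$, so \eqref{eq:f2} and \eqref{eq:f3} give the remaining estimates.
\end{proof}

\section{The directional derivative at bounded loads}\label{sec:dir}
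Throughout this section, $u\in L^\infty(\Omega)$. Define the convex cone
\[
\KK_0(u):=\{z\in H_0^1(\Omega):Dz\le0\text{ near }A,\ Dz=0\text{ a.e.\ on }A_s\}.
\]
The following density property takes the place of polyhedricity.

\begin{lemma}\label{lem:dense}
Every element of $T_K(y)$ is the limit of functions $v_n\in H_0^1(\Omega)$ with $Dv_n\le0$ near $A$. Moreover, $\KK(u)\subset\overline{\KK_0(u)}$.
\end{lemma}
\begin{proof}
For $k\in K$ and $t,\eps>0$, the function $v:=(k-y)/t-\eps y$ satisfies
\[
Dv\le(\abs{\nabla y}-\abs{\nabla y}^2)/t-\eps\abs{\nabla y}^2.
\]
The right-hand side is continuous on $\bar\Omega$ and negative on $A$. This proves the first claim.

Let $z\in\KK(u)$, and take $v_n\to z$ as above. Then $Dz\le0$ a.e.\ on $A$. From $\dual\xi z=0$ and \eqref{eq:mult}, we get $Dz=0$ a.e.\ on $A_s$. Apply Proposition~\ref{prop:split}(i) with $u_n=u$ and $z_n=z$. It gives $w_n\to z$ with $Dw_n\le0$ near $A$ and $Dw_n\ge0$ a.e.\ on $A_s$. Hence $w_n\in\KK_0(u)$.
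\end{proof}

\begin{theorem}\label{thm:dir}
Let $\Omega\subset\R^2$ be a smooth, bounded domain and $u\in L^\infty(\Omega)$. Then $S\colon H^{-1}(\Omega)\to H_0^1(\Omega)$ is Hadamard directionally differentiable at $u$. For $h\in H^{-1}(\Omega)$, the derivative $z=S'(u;h)$ is the unique solution of
\begin{equation}\label{eq:dvi}
z\in\KK(u),\qquad\int_\Omega(1+\lambda)\nabla z\cdot\nabla(w-z)\dx\ge\dual h{w-z}\quad\forall w\in\KK(u).
\end{equation}
Furthermore, $\KK(u)=\overline{\KK_0(u)}$.
\end{theorem}
\begin{proof}
The solution $z$ of \eqref{eq:dvi} is the minimizer of $E(w):=a(w,w)-2\dual hw$ over $\KK(u)$.

First let $h\in L^\infty(\Omega)$. We use the index $t>0$ for objects associated with $u+th$, and we put $z_t:=(y_t-y)/t$. These quotients are bounded and belong to $T_K(y)$. They satisfy $\dual\xi{z_t}\le0\le\dual{\xi_t}{z_t}$, and $\xi_t\to\xi$ in $H^{-1}(\Omega)$. So all their weak accumulation points lie in $\KK(u)$, and
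\begin{equation}\label{eq:liminf}
\liminf_{t\searrow0}E(z_t)\ge E(z).
\end{equation}
Subtracting the equations \eqref{eq:mult} for $u+th$ and $u$ gives two identities for $w\in H_0^1(\Omega)$:
\begin{align}
\dual hw&=a_t(z_t,w)+\frac1t\int_\Omega(\lambda_t-\lambda)\,Dw\dx,\label{eq:E1}\\
\dual hw&=a(z_t,w)+\frac1t\int_\Omega(\lambda_t-\lambda)\,D_tw\dx.\label{eq:E2}
\end{align}
We add them for $w=z_t$. The integrals sum to $t^{-2}\int_\Omega(\lambda_t-\lambda)(\abs{\nabla y_t}^2-\abs{\nabla y}^2)\dx$, which is nonnegative by complementarity. Hence $a_t(z_t,z_t)\le-E(z_t)$.

Now fix $w\in\KK_0(u)$. For small $t$, we have $Dw\le0$ a.e.\ on $A_t$. Since $\lambda Dw=0$, identity \eqref{eq:E1} gives $a_t(z_t,w)\ge\dual hw$. Therefore,
\[
\norm{z_t-w}^2\le a_t(z_t-w,z_t-w)\le a_t(w,w)-2\dual hw-E(z_t).
\]
Lemma~\ref{lem:mult} gives $a_t(w,w)\to a(w,w)$. With \eqref{eq:liminf}, we arrive at
\begin{equation}\label{eq:key}
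\limsup_{t\searrow0}\norm{z_t-w}^2\le E(w)-E(z)\qquad\forall w\in\KK_0(u).
\end{equation}
By Lemma~\ref{lem:dense}, we may let $w\to z$. Thus $z_t\to z$ in $H_0^1(\Omega)$.

Both $S$ and the solution map of \eqref{eq:dvi} are nonexpansive. So the convergence extends to all $h\in H^{-1}(\Omega)$, and to varying directions $h_t\to h$ in $H^{-1}(\Omega)$.

Finally, let $w\in\KK_0(u)$. By \eqref{eq:key} and continuity in $h$, we have $E(z)\le E(w)$ for all $h\in H^{-1}(\Omega)$. For $h=a(w,\cdot)$, the function $w$ is the unique minimizer of $E$ on $H_0^1(\Omega)$. Hence $w=z\in\KK(u)$.
\end{proof}

\section{Generalized derivatives}\label{sec:gen}
We adapt the definitions of \cite{RW} by restricting the approximating loads.

\begin{definition}\label{def:B}
Let $u\in L^\infty(\Omega)$. An operator $L\in\mathcal L(H^{-1}(\Omega),H_0^1(\Omega))$ belongs to $\pBss S(u)$ if there are points $u_n$ of Gâteaux differentiability of $S$ such that $u_n\to u$ boundedly and $S'(u_n)\to L$ in the strong operator topology. Using the weak operator topology instead, we obtain $\pBsw S(u)$.
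\end{definition}

For a closed subspace $V\subset H_0^1(\Omega)$, let $L(u,V)h$ be the element $z\in V$ with $a(z,w)=\dual hw$ for all $w\in V$. Two subspaces are of special interest:
\begin{align*}
V_-(u)&:=\overline{\{z\in H_0^1(\Omega):Dz=0\text{ near }A\}},\\
V_+(u)&:=\{z\in H_0^1(\Omega):Dz=0\text{ a.e.\ on }A_s\}.
\end{align*}
By Theorem~\ref{thm:dir}, $V_-(u)\subset\KK(u)\subset V_+(u)$. We write $L_\pm(u):=L(u,V_\pm(u))$.

With a boundedly convergent sequence $u_n\to u$, we associate three sets.
\begin{itemize}
\item $\CC$ consists of the limits of strongly convergent sequences $v_n\in T_K(y_n)$.
\item $Z$ consists of the weak accumulation points of bounded sequences $\zeta_n\in V_+(u_n)$.
\item $Z_0$ is defined like $Z$, using only sequences with $D_n\zeta_n\le0$ a.e.\ on $U$.
\end{itemize}
The set $\CC$ is a closed convex cone. It contains $T_K(y)$, because $(k-y_n)/t\to(k-y)/t$ for $k\in K$ and $t>0$. By Proposition~\ref{prop:stab},
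\begin{equation}\label{eq:an}
w_n\to w\text{ in }H_0^1(\Omega)\quad\Longrightarrow\quad a_n(w_n,\cdot)\to a(w,\cdot)\text{ in }H^{-1}(\Omega).
\end{equation}

\begin{lemma}\label{lem:limits}
Let $u_n\to u$ boundedly.
\begin{enumerate}
\item Every $z\in\CC\cap-\CC$ is the strong limit of a sequence $w_n\in V_-(u_n)$.
\item It holds that $Z_0\subset\KK(u)$ and $Z\subset\clspan Z_0$.
\item Suppose that $u_n=u+t_ng_n$ with $0<t_n\to0$ and $g_n\to g$ in $H^{-1}(\Omega)$. Then $z:=S'(u;g)$ belongs to $\CC\cap-\CC$, and $g-a(z,\cdot)$ vanishes on $Z$.
\item If $z\in\CC\cap-\CC$, $h\in H^{-1}(\Omega)$, and $h-a(z,\cdot)$ vanishes on $Z$, then $L_\pm(u_n)h\to z$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By the first part of Lemma~\ref{lem:dense}, applied to each $u_n$, there are $v_n\to z$ and $z_n\to z$ with $D_nv_n\le0\le D_nz_n$ near $A_n$. For large $n$, the set $U$ is a neighborhood of $A_n$. Proposition~\ref{prop:split}(i) gives $w_n\to z$ with $D_nw_n=0$ near $A_n$.

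(ii) Let $\zeta\in Z_0$ be generated by $\{\zeta_n\}$. Then $D\zeta\le0$ a.e.\ on $U$. From $\dual{\xi_n}{\zeta_n}=0$ we get $\dual\xi\zeta=0$. By \eqref{eq:mult}, $\zeta\in\KK_0(u)\subset\KK(u)$.

Now let $\zeta\in Z$ be generated by $\{\zeta_n\}$. For fixed $\eps$, the functions $\zeta_n^\uparrow,\zeta_n^\downarrow$ of Proposition~\ref{prop:split}(ii) belong to $V_+(u_n)$. Their weak accumulation points therefore lie in $-Z_0$. Passing to a common subsequence, we find $\zeta_\eps\in Z_0-Z_0$ with $\norm{\zeta_\eps}\le C$ and $\norm{\zeta_\eps-\zeta}_{L^2}\le C\sqrt\eps$. Thus $\zeta_\eps\rightharpoonup\zeta$ as $\eps\to0$, and $\zeta\in\clspan Z_0$.

(iii) We have $z\in T_K(y)\subset\CC$. By Theorem~\ref{thm:dir}, $z_n:=(y_n-y)/t_n\to z$. Since $-z_n\in T_K(y_n)$, also $-z\in\CC$. By \eqref{eq:dvi}, $\eta:=g-a(z,\cdot)$ belongs to $\KK(u)^\circ$. So $\eta\le0$ on $Z_0$ by (ii). On the other hand, if $\{\zeta_n\}$ generates an element of $Z_0$, then \eqref{eq:E2} gives
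\[
\dual{g_n}{\zeta_n}-a(z_n,\zeta_n)=-\frac1{t_n}\int_\Omega\lambda\,D_n\zeta_n\dx\ge0.
\]
Hence $\eta=0$ on $Z_0$, and by (ii) also on $Z$.

(iv) Take $w_n\to z$ from (i), and put $\zeta_n:=L_\pm(u_n)h-w_n\in V_\pm(u_n)$. This sequence is bounded, and
\[
\norm{\zeta_n}^2\le a_n(\zeta_n,\zeta_n)=\dual h{\zeta_n}-a_n(w_n,\zeta_n).
\]
By \eqref{eq:an}, the right-hand side tends to zero along every weakly convergent subsequence.
\end{proof}

The constant sequence already identifies the points of differentiability. The condition below plays the role of strict complementarity in \cite[Lemma~2.6]{RW}.

\begin{corollary}\label{cor:gateaux}
For $u\in L^\infty(\Omega)$, we have $V_-(u)=\KK(u)\cap-\KK(u)$ and $V_+(u)=\clspan\KK(u)$. The map $S$ is Gâteaux differentiable at $u$ if and only if $V_-(u)=V_+(u)$. In that case, $S'(u)=L_\pm(u)$.
\end{corollary}
\begin{proof}
The two identities follow from Lemma~\ref{lem:limits}(i) and (ii) with $u_n=u$. By \eqref{eq:dvi}, the range of $S'(u;\cdot)$ is $\KK(u)$, and this map is linear exactly when $\KK(u)$ is a subspace.
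\end{proof}

We come to the counterpart of \cite[Theorem~4.3]{RW}. The Sobolev spaces on quasi-open sets which appear there are replaced by the closed linear hulls of exposed faces.

\begin{theorem}\label{thm:ss}
Let $\Omega\subset\R^2$ be a smooth, bounded domain and $u\in L^\infty(\Omega)$. The differential of Definition~\ref{def:B} is given by
\[
\pBss S(u)=\{L(u,\clspan F):F\text{ is an exposed face of }\KK(u)\}.
\]
In particular, it contains $L_-(u)$ and $L_+(u)$.
\end{theorem}
\begin{proof}
``$\subset$'': Let $L\in\pBss S(u)$ be generated by $\{u_n\}$, and put $V_n:=V_-(u_n)=V_+(u_n)$. By Lemma~\ref{lem:limits}(i), the closed subspace $V:=\CC\cap-\CC$ is exactly the set of strong limits of sequences $w_n\in V_n$. Hence $V\subset Z$, and $Lh\in V$ for every $h$.

Using \eqref{eq:an}, we pass to the limit in $a_n(S'(u_n)h,\zeta_n)=\dual h{\zeta_n}$ for bounded $\zeta_n\in V_n$. This gives
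\[
a(Lh,\zeta)=\dual h\zeta\qquad\forall\zeta\in Z.
\]
Thus $L=L(u,V)$. If $h$ vanishes on $V$, then $Lh=0$, so $h$ vanishes on $Z$. This shows $Z=V$. By Lemma~\ref{lem:limits}(ii), $V=\clspan F$ with $F:=V\cap\KK(u)$.

Choose $\eta\in\CC^\circ$ with $\CC\cap\eta^\perp=V$. Since $\KK(u)\subset\CC$, we have $\eta\in\KK(u)^\circ$ and $F=\KK(u)\cap\eta^\perp$. So $F$ is an exposed face.

``$\supset$'': Let $F=\KK(u)\cap\eta^\perp$ with $\eta\in\KK(u)^\circ$, and let $V:=\clspan F$. Choose $\{f_j\}$ dense in the unit ball of $F$, and set
\[
z:=\sum_j2^{-j}f_j,\qquad g:=a(z,\cdot)+\eta.
\]
Then $S'(u;g)=z$ by \eqref{eq:dvi}.

Take $\tilde g_n\in H^2(\Omega)$ with $\tilde g_n\to g$ in $H^{-1}(\Omega)$, and $0<t_n\to0$ with $t_n\norm{\tilde g_n}_{H^2}\to0$. A Lipschitz map between separable Hilbert spaces is Gâteaux differentiable on a dense set \cite[Théorème~1.2]{Mignot}. We apply this to $S(u+\cdot)$ on $H^2(\Omega)$. It gives $g_n$ with $\norm{g_n-\tilde g_n}_{H^2}\le1/n$ such that, for $u_n:=u+t_ng_n$, the map $S'(u_n;\cdot)$ is linear on $H^2(\Omega)$. By density, it is linear on $H^{-1}(\Omega)$. Moreover, $u_n\to u$ in $L^\infty(\Omega)$.

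By Lemma~\ref{lem:limits}(ii) and (iii), $Z_0\subset F$, and hence $Z\subset V$. We also have $-z\in\CC$ and $F\subset\CC$. Therefore $-2^{-j}f_j=-z+\sum_{i\ne j}2^{-i}f_i\in\CC$ for each $j$, which gives $V\subset\CC\cap-\CC$. For any $h$, Lemma~\ref{lem:limits}(iv) now applies to $L(u,V)h$ and yields $S'(u_n)h\to L(u,V)h$.

The last assertion follows from Corollary~\ref{cor:gateaux}.
\end{proof}

For the weak operator topology we prove an upper estimate, in analogy with \cite[Lemma~5.1]{RW}. Let $\DD(u)$ be the set of all symmetric $L\in\mathcal L(H^{-1}(\Omega),H_0^1(\Omega))$ with
\[
\dual h{L_-(u)h}\le\dual h{Lh}\le\dual h{L_+(u)h}\qquad\forall h\in H^{-1}(\Omega).
\]
All these operators have norm at most $1$.

\begin{theorem}\label{thm:newton}
Let $\Omega\subset\R^2$ be a smooth, bounded domain and $u\in L^\infty(\Omega)$. Then $\pBsw S(u)\subset\DD(u)$. Moreover, for every $R>0$,
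\begin{equation}\label{eq:newton}
\sup_{L\in\DD(u+h)}\frac{\norm{S(u+h)-S(u)-Lh}}{\norm h_{L^2}}\to0\qquad\text{as }0<\norm h_{L^2}\to0\text{ with }\norm h_{L^\infty}\le R.
\end{equation}
In particular, each of $\pBss S$, $\pBsw S$ and $\DD$ is a Newton derivative of $S\colon L^\infty(\Omega)\to H_0^1(\Omega)$.
\end{theorem}
\begin{proof}
Let $L\in\pBsw S(u)$ be generated by $\{u_n\}$. It is symmetric, being a limit of symmetric operators. For $\zeta_n:=S'(u_n)h$, we have
\[
\dual h{\zeta_n}=\max_{w\in V_-(u_n)}\bigl(2\dual hw-a_n(w,w)\bigr).
\]
By Lemma~\ref{lem:limits}(i), we may insert a sequence converging to $L_-(u)h$. This gives the lower bound for $\dual h{Lh}$. Next, $\zeta:=Lh$ belongs to $Z\subset V_+(u)$. From $a_n(\zeta_n-\zeta,\zeta_n-\zeta)\ge0$, we get
\[
\dual h{\zeta_n}\le2\dual h{\zeta_n}-2a_n(\zeta,\zeta_n)+a_n(\zeta,\zeta)\to2\dual h\zeta-a(\zeta,\zeta)\le\dual h{L_+(u)h}.
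\]
Hence $L\in\DD(u)$.

To prove \eqref{eq:newton}, let $\norm{h_n}_{L^\infty}\le R$ and $0<t_n:=\norm{h_n}_{L^2}\to0$. Put $u_n:=u+h_n$ and let $L_n\in\DD(u_n)$. It suffices to show convergence along a subsequence. By compactness, we may assume that $g_n:=h_n/t_n\to g$ in $H^{-1}(\Omega)$. Theorem~\ref{thm:dir} gives $(y_n-y)/t_n\to z:=S'(u;g)$. Lemma~\ref{lem:limits}(iii) and (iv) give $L_\pm(u_n)g\to z$.

The operator $L_n-L_-(u_n)$ is symmetric and positive semidefinite, with norm at most $1$. Therefore,
\[
\norm{(L_n-L_-(u_n))g}^2\le\dual g{(L_n-L_-(u_n))g}\le\dual g{(L_+(u_n)-L_-(u_n))g}\to0.
\]
Thus $L_ng_n\to z$, which proves \eqref{eq:newton}.
\end{proof}

\section{An unbounded load without a directional derivative}\label{sec:counter}
We construct a multiplier supported on thin strips which accumulate at a segment. Each strip is interrupted by small gaps. For very small $t$, a difference quotient can decrease along a strip by using only the gaps. For larger $t$, the gradient constraint prevents this, and the strip forces the quotient to be almost constant on the segment. The two regimes alternate as $t\searrow0$.

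\begin{theorem}\label{thm:counter}
Let $\Omega\subset\R^2$ be a smooth, bounded domain. There are $u\in\bigcap_{1\le p<2}L^p(\Omega)\subset H^{-1}(\Omega)$ and $h\in C_c^\infty(\Omega)$ such that $S(u)\in C_c^\infty(\Omega)$ and
\[
z_t:=\frac{S(u+th)-S(u)}t
\]
has no weak limit in $H_0^1(\Omega)$ as $t\searrow0$.
\end{theorem}
\begin{proof}
\emph{Construction.} Problem \eqref{eq:vi} is invariant under translations and under the scaling $(y,u)\mapsto(Ry(\cdot/R),R^{-1}u(\cdot/R))$. So we may assume that $\Omega$ contains a large disc around the origin. Then there is $y\in C_c^\infty(\Omega)\cap K$ with $y=x_1$ on $(-1,2)^2$.

For $k\ge k_0$, with $k_0\ge3$ to be fixed below, put
\[
N_k:=4^k,\qquad\ell_k:=1/N_k,\qquad g_k:=\exp(-2^k),\qquad J_k:=(2^{-k},2^{-k}+g_k).
\]
Divide $(0,1)$ into $N_k$ cells of length $\ell_k$. Let $G_k$ be the union of $\R\setminus(0,1)$ and the gaps $[c-g_k,c+g_k]$, where $c$ runs through the midpoints of the cells. Define
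\[
\tau_k:=\min\bigl(1,\dist(\cdot,G_k)/g_k\bigr),\qquad\Lambda_k(x):=N_k^3\,\tau_k(x_1)\,\mathbf 1_{J_k}(x_2),\qquad\Lambda:=\sum_{k\ge k_0}\Lambda_k.
\]
We have $\Lambda\in L^2(\Omega)$ and $\norm{\partial_1\Lambda_k}_{L^p}^p\le4N_k^{1+3p}g_k^{2-p}$. Hence $u:=-\Delta y-\partial_1\Lambda$ belongs to $L^p(\Omega)$ for all $p<2$. For $v\in K$,
\[
\dual{-\Delta y-u}{v-y}=\int_\Omega\Lambda(1-\partial_1v)\dx\ge0,
\]
so $S(u)=y$.

Take $h:=\Delta y$. Expanding the energy of \eqref{eq:vi} shows that $z_t$ minimizes
\[
F_t(z):=\frac12\norm{z+y}^2-\frac1t\int_\Omega\Lambda\,\partial_1z\dx\qquad\text{subject to }y+tz\in K.
\]
Every feasible $z$ satisfies $-2/t\le\partial_1z\le0$ on $(0,1)^2$. Thus both terms of $F_t$ are nonnegative, and $F_t(z_t)\le F_t(0)=\norm y^2/2$.

Let $P(z)$ be the distance in $L^2(0,1)$ from the trace $z(\cdot,0)$ to the constants. By compactness of the trace, $P$ is a weakly sequentially continuous seminorm on $H_0^1(\Omega)$. It satisfies $P(y)>0$. In what follows, the constants do not depend on $k$ or $k_0$.

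\emph{First sequence.} Let $t_k:=N_k^2g_k\to0$. The set $\{\tau_k<1\}\cap(0,1)$ has measure at most $6N_kg_k$. Splitting the strip according to whether $\tau_k=1$ or not, we obtain
\[
\frac1{g_k}\int_{(0,1)\times J_k}\abs{\partial_1z_{t_k}}\dx\le\frac{t_k\norm y^2}{2N_k^3g_k}+\frac{12N_kg_k}{t_k}\le\frac C{N_k}.
\]
So the mean of $z_{t_k}$ over $x_2\in J_k$ has total variation at most $C/N_k$ on $(0,1)$. This mean differs from the trace $z_{t_k}(\cdot,0)$ by at most $C2^{-k/2}$ in $L^2(0,1)$. Hence $P(z_{t_k})\to0$.

\emph{Second sequence.} Let $t_k':=N_kg_k$, which decreases to zero. Define
\[
b_j(x_2):=\min\bigl(\ell_j/2,\ g_j+\dist(x_2,J_j)\bigr),\qquad B_j:=(0,1)\times\{b_j<\ell_j/2\}.
\]
The bands $B_j$ are disjoint subsets of $(0,1)^2$. For $x\in B_j$ with $x_1$ in the cell with midpoint $c$, put
\[
X_j(x):=c+\frac{\ell_j}2\max\Bigl(-1,\min\Bigl(1,\frac{x_1-c}{b_j(x_2)}\Bigr)\Bigr).
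\]
This function is Lipschitz and equals $x_1$ on $\partial B_j$. It satisfies
\[
\abs{\partial_2X_j}\le\partial_1X_j\le\frac1{2t_j'},\qquad\Lambda_j\,\partial_1X_j=0\qquad\text{a.e.\ in }B_j.
\]
Integrating over the cells gives
\[
\int_{B_j}\abs{\nabla X_j}^2\dx\le\ell_j\int_{\{b_j<\ell_j/2\}}\frac{\mathrm dx_2}{b_j}\le\ell_j\Bigl(1+2\log\frac1{g_j}\Bigr)\le C2^{-j}.
\]
Let $w_k:=-X_j$ on $B_j$ for $k_0\le j\le k$, and $w_k:=-y$ elsewhere. On these bands, $\vartheta:=t_k'\partial_1X_j$ lies in $[0,1]$, and
\[
\abs{\nabla(y+t_k'w_k)}^2\le(1-\vartheta)^2+\vartheta^2\le1.
\]
Elsewhere, $y+t_k'w_k=(1-t_k')y$. Thus $w_k$ is feasible for $t=t_k'$, and
\[
\frac12\norm{z_{t_k'}+y}^2\le F_{t_k'}(w_k)\le C2^{-k_0}+\frac1{N_kg_k}\sum_{j>k}N_j^3g_j.
\]
The last term tends to zero, because $g_{j+1}=g_j^2$. For sufficiently large $k_0$, we conclude that $\liminf_kP(z_{t_k'})\ge P(y)/2>0$. Together with $P(z_{t_k})\to0$, this excludes a weak limit.
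\end{proof}

\section{A stationarity system for the optimal control of the torsion problem}\label{sec:control}
Given $y_d\in L^2(\Omega)$ and $\gamma>0$, we consider
\begin{equation}\label{eq:oc}
\text{Minimize}\quad j(u):=\frac12\norm{S(u)-y_d}_{L^2}^2+\frac\gamma2\norm u_{L^2}^2\quad\text{over }u\in L^2(\Omega).
\end{equation}
Theorem~\ref{thm:dir} does not cover every admissible control, but it covers every local minimizer.

\begin{lemma}\label{lem:bounded}
Every local minimizer of \eqref{eq:oc} belongs to $L^\infty(\Omega)$.
\end{lemma}
\begin{proof}
Let $u,h\in L^2(\Omega)$ and $w:=S(u+h)-S(u)$. For $k>0$, let $w_k$ be the truncation of $w$ to $[-k,k]$. By \eqref{eq:trunc}, we may test the two variational inequalities with $S(u)+w_k$ and $S(u+h)-w_k$. Their sum gives $\norm{w_k}^2\le k\norm h_{L^1}$. The embedding into $L^6(\Omega)$ then yields $\abs{\{\abs w\ge k\}}\le Ck^{-3}\norm h_{L^1}^3$. Hence $\norm w_{L^2}\le C\norm h_{L^1}$.

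At a local minimizer $u$, it follows that
\[
0\le j(u+th)-j(u)\le Ct\norm h_{L^1}+t\gamma(u,h)_{L^2}+O(t^2)
\]
as $t\searrow0$, with $C$ independent of $h$. So $\gamma\abs{(u,h)_{L^2}}\le C\norm h_{L^1}$ for all $h\in L^2(\Omega)$.
\end{proof}

The rest of the argument follows the one in \cite{Mignot} for the obstacle problem.

\begin{theorem}\label{thm:stat}
Let $\Omega\subset\R^2$ be a smooth, bounded domain, and let $u$ be a local minimizer of \eqref{eq:oc} with state $y$ and multiplier $\lambda$. Then there are $p\in H_0^1(\Omega)\cap L^\infty(\Omega)$ and $\nu\in H^{-1}(\Omega)$ which satisfy the system of strong stationarity
\begin{equation}\label{eq:strong}
\begin{aligned}
p+\gamma u&=0,&\qquad p&\in\KK(u),\\
-\Div((1+\lambda)\nabla p)&=y-y_d+\nu,&\nu&\in\KK(u)^\circ.
\end{aligned}
\end{equation}
Conversely, if \eqref{eq:strong} holds at some $u\in L^\infty(\Omega)$, then $j'(u;h)\ge0$ for all $h\in L^2(\Omega)$.
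\end{theorem}
\begin{proof}
Put $p:=-\gamma u$. By Lemma~\ref{lem:bounded} and Theorem~\ref{thm:dir},
\begin{equation}\label{eq:B}
(y-y_d,S'(u;h))_{L^2}\ge\dual hp\qquad\forall h\in L^2(\Omega).
\end{equation}
The left-hand side is at most $C\norm h_{H^{-1}}$. Hence $p\in H_0^1(\Omega)$, and \eqref{eq:B} extends to all $h\in H^{-1}(\Omega)$. For $h\in\KK(u)^\circ$, we have $S'(u;h)=0$, so the bipolar theorem gives $p\in\KK(u)$. For $h=a(z,\cdot)$ with $z\in\KK(u)$, we have $S'(u;h)=z$. This gives $\nu:=a(p,\cdot)-(y-y_d)\in\KK(u)^\circ$.

Conversely, assume \eqref{eq:strong}. For $z=S'(u;h)$, the functional $\eta:=h-a(z,\cdot)$ lies in $\KK(u)^\circ$. Therefore $j'(u;h)=-\dual\nu z-\dual\eta p\ge0$.
\end{proof}

\section{Conclusion}
On smooth planar domains and for bounded loads, the torsion problem has a first-order theory comparable to that of the obstacle problem. The directional derivative solves a weighted variational inequality on the critical cone. The exposed faces of this cone determine the Bouligand differential for the strong operator topology, and this differential is a Newton derivative. Unlike for the obstacle problem, directional differentiability fails at some loads in $H^{-1}(\Omega)$.

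Three questions are not settled here. We do not know whether $S$ is directionally differentiable at all loads in $L^p(\Omega)$ for $2\le p<\infty$. We have bounded $\pBsw S(u)$ by two of its elements, but we have not characterized it. Finally, the proofs do not cover higher dimensions, where the argument of Lemma~\ref{lem:chart} controls only the Jacobian determinant of the gradient flow.

\end{document}
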